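# Neighborhood size and the quality of local optima for the maximum acyclic subgraph problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study local search for the maximum acyclic subgraph problem on $n$ vertices, where the neighborhood of a permutation is arbitrary but does not depend on the input graph. For every fixed $\rho\in(1/2,1]$, the smallest neighborhoods that make every local optimum a $\rho$ approximation have size $2^{\Theta(n\log^{(k)}n)}$. Here $k=\lfloor\rho/(2\rho-1)\rfloor$, and $\log^{(k)}$ is the logarithm iterated $k$ times. For every fixed $C>1$, the best ratio that neighborhoods of size $C^n$ can guarantee is $1/2+(1+o(1))/(4\log^*n)$. The lower bounds on the size are unconditional, and they use unweighted graphs that are almost acyclic.

*Keywords:* Analysis of algorithms; Combinatorial problems; Local search

## 1. Introduction

Let $G=(V,A)$ be a directed graph on $V=\{1,\dots,n\}$, with nonnegative arc weights $w_{uv}$ of total $W$. A permutation $\pi$ puts vertex $v$ in position $\pi(v)$, and its value $w(\pi)$ is the weight of the arcs $(u,v)$ with $\pi(u)<\pi(v)$. The *maximum acyclic subgraph problem* asks for a permutation of the largest value, $OPT$.

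The better of a permutation and its reverse has value at least $W/2$. Berger and Shor [2] and Hassin and Rubinstein [7] improved the ratio $1/2$ for unweighted graphs of bounded degree. For general graphs, Guruswami, Manokaran and Raghavendra [6] proved that any larger constant ratio is Unique-Games-hard. On the other hand, dynamic programming solves the problem exactly in time $2^nn^{O(1)}$ [3].

Hassin and Rubinstein [7, Section 6] also examined local search. They proved that a permutation is a $1/2$ approximation if no relocation of one vertex improves it, and likewise if no swap of two vertices does. They gave examples in which any fixed number of such changes does no better. This raises the question of how much a larger neighborhood, of any shape, can achieve.

Neighborhoods of exponential size are a standard tool for sequencing problems [1], and several have been proposed for this one [4,11]. Hardness of approximation does not answer the question, since searching such a neighborhood, or reaching a local optimum, may take a long time. For the exact case $\rho=1$, the question concerns adjacency on the linear ordering polytope, which was studied by Young [12]. Savage, Weiner and Bagchi [10] proved a lower bound on exact neighborhoods for the traveling salesman problem. We know of no earlier bound for arbitrary neighborhoods that guarantee an approximate acyclic subgraph.

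In this paper we determine the tradeoff between the size of an input-independent neighborhood and the quality of its worst local optimum. For a fixed ratio $\rho>1/2$, the logarithm of the required size is as follows.

| Ratio | Logarithm of the smallest size |
|---|---|
| $2/3<\rho\le1$ | $\Theta(n\log n)$ |
| $3/5<\rho\le2/3$ | $\Theta(n\log\log n)$ |
| $4/7<\rho\le3/5$ | $\Theta(n\log\log\log n)$ |
| $\frac{k+1}{2k+1}<\rho\le\frac{k}{2k-1}$ | $\Theta(n\log^{(k)}n)$ |

In particular, the ratio $2/3$ is attained with $(\log n)^{O(n)}$ neighbors, while any larger constant requires $(n!)^{\Omega(1)}$ of them. We also show that with $C^n$ neighbors the best ratio is $1/2+(1+o(1))/(4\log^*n)$. Thus the constant $1/2$ of [7] cannot be improved by any input-independent neighborhood of singly exponential size. The results concern the quality of local optima, and we make no claim about the time needed to find one.

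Our bad example contains graphs with arcs on many scales. This idea is taken from Charikar, Makarychev and Makarychev [5] and from [6], who used it to show that cuts and coarse orderings can miss an almost perfect solution. The additional difficulty here is that a neighbor may displace very few vertices, and so can be described in great detail on those vertices. We combine several multiscale graphs so that no neighbor profits from two of them, and add arcs that cancel the profit from one.

## 2. Neighborhoods

A *neighborhood system* assigns to each permutation $\pi$ of $V$ a set $V_\pi$ of permutations. The set may depend on $n$ and $\pi$, but not on the arcs or their weights. The *size* of the system is $\max_\pi|V_\pi|$.

A permutation $\pi$ is *locally optimal* if $w(\tau)\le w(\pi)$ for all $\tau\in V_\pi$. The system *guarantees* $\rho$ if $w(\pi)\ge\rho\,OPT$ for every weighted graph on $V$ and every locally optimal $\pi$.

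Given $\pi$, we say that $\tau$ *reverses* a pair of vertices if the two permutations order it differently. For $e=\{u,v\}$ with $\pi(u)<\pi(v)$, let $b_e=w_{vu}-w_{uv}$. Then
$$
w(\tau)-w(\pi)=\sum_{e\text{ reversed by }\tau}b_e,\qquad \sum_e b_e=W-2w(\pi). \tag{1}
$$

Logarithms are to base 2. We set $\log^{(0)}n=n$, and $\log^*n$ is the least $k$ with $\log^{(k)}n\le1$.

## 3. Moving blocks

Let $T_1,\dots,T_m$ be disjoint, possibly empty, sets of vertices. Remove their vertices from $\pi$, write each $T_i$ in the reverse of its order in $\pi$, and concatenate the lists in the order $T_1,\dots,T_m$. Insert the result either before or after all the remaining vertices. We call the two permutations so obtained the *moves* of $(T_1,\dots,T_m)$.

Fix integers $1=m_0<m_1<\dots<m_k=n$.

**Algorithm 1.** Perform local search, where $V_\pi$ is the union of the following $k$ classes. Class $j$ consists of the moves of all sequences of $m_j$ disjoint sets that together contain at most $\lceil n/m_{j-1}\rceil$ vertices.

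**Theorem 2.** *The neighborhoods of Algorithm 1 guarantee $k/(2k-1)$. If class 1 is replaced by the moves of all sequences of two disjoint sets, each of size at most $\lceil n/m_1\rceil$, then they guarantee $k'/(2k'-1)$, where $k'=k+m_1-2$.*

**Proof.** As in Gutman's argument for swaps [7], we add up inequalities given by local optimality. Let $\pi$ be locally optimal and let $\sigma$ be optimal. Put $\chi_e=1$ if $\sigma$ reverses $e$, and $\chi_e=0$ otherwise.

Let $\mathcal P_0=\{V\}$. Obtain $\mathcal P_j$ by splitting each block of $\mathcal P_{j-1}$ into at most $m_j$ intervals of $\sigma$, each of size at most $\lceil n/m_j\rceil$. The blocks of $\mathcal P_k$ are singletons.

For each block of $\mathcal P_{j-1}$, list its parts in the order of $\sigma$ and take the two moves of this sequence. These moves belong to class $j$. Consider a pair $e=\{u,v\}$ with $\pi(u)<\pi(v)$.

- If $u,v$ are in one block of $\mathcal P_j$, then two of these moves reverse $e$.
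- If they are in one block of $\mathcal P_{j-1}$ but in different blocks of $\mathcal P_j$, then $2\chi_e$ moves reverse $e$.
- If they are in different blocks of $\mathcal P_{j-1}$, then two moves reverse $e$. One sends the block of $u$ to the end, and the other sends the block of $v$ to the beginning.

The second case occurs for exactly one $j$. Hence $e$ is reversed $2(k-1+\chi_e)$ times in total. No move improves $\pi$, so (1) gives
$$
0\ge\sum_e(k-1+\chi_e)b_e=(k-1)(W-2w(\pi))+OPT-w(\pi).
$$
Therefore $(2k-1)w(\pi)\ge OPT+(k-1)W\ge k\,OPT$.

For the second claim, let $\mathcal P_1$ have exactly $m_1$ blocks. For $j=1$, take the two moves of every two blocks of $\mathcal P_1$, listed in the order of $\sigma$. A pair inside a block is reversed $2(m_1-1)$ times. A pair joining two blocks is reversed $2(m_1-2)+2\chi_e$ times. Both counts exceed the previous ones by $2(m_1-2)$, so the same calculation applies with $k'$ in place of $k$. □

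## 4. A bad example

Let $r\ge1$, $B\ge100r$ and $\lambda\ge1$ be integers such that
$$
\log^{(r)}n\ge\lambda B^{23}. \tag{2}
$$
Let $\pi$ be a permutation, and let $\mathcal F$ be any set of at most $2^{\lambda n}$ permutations. We construct an unweighted graph in which $\pi$ is a poor solution that no member of $\mathcal F$ improves. By renaming the vertices, we assume that $\pi$ is the identity. Throughout Sections 4 and 5, $n$ exceeds a sufficiently large absolute constant, and all implied constants are absolute.

Set
$$
\varepsilon=1/B,\qquad d=\sqrt n,\qquad p=\tfrac12+14r\varepsilon<1 .
$$
Let $D_0=0$, and define
$$
L_j=\lambda B^{D_{j-1}+21},\quad D_j=D_{j-1}+L_j\quad(1\le j\le r),\qquad \mu_j=B^{-D_j-10}\quad(0\le j\le r).
$$
The integers $0,\dots,D_r$ are called *levels*. *Group* $j\ge1$ consists of the $L_j$ levels $\ell$ with $D_{j-1}<\ell\le D_j$. Group 0 consists of level 0.

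The numbers $K_j=\lambda B^{D_j+23}$ satisfy
$$
\log K_j=\log K_{j-1}+K_{j-1}\frac{\log B}{B^2}\le \frac{K_{j-1}}4 .
$$
By (2) and induction, $K_j\le\log^{(r-j)}n$. The last step gives $K_r\le n^{1/4}$. Consequently,
$$
B^{D_r+23}\le n^{1/4},\qquad r,\ B,\ D_r\le\log n. \tag{3}
$$

Let $g=\lceil Bn/d\rceil$. The multiples of $g$ in $V$ form the set $H$ of *markers*, so $|H|\le\varepsilon d$. Let $U=V\setminus H$ and $h=\lfloor\varepsilon n/2\rfloor$. A pair of distinct vertices $u,v\in U$ is *short* if $|u-v|\le h$, and *long* if $|u-v|>2\varepsilon n$.

**Example 3.** Make the following random choices independently.

1. Give each $v\in U$ uniform digits $x_0(v),\dots,x_{D_r}(v)\in\{0,\dots,B-1\}$. Write $u\to_\ell v$ if $u$ and $v$ have the same digits at all levels below $\ell$, and $x_\ell(v)\equiv x_\ell(u)+1\pmod B$.
2. Form an undirected graph $R_0$ by including each short pair with probability $q_0=Bpd/h$.
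3. For each level $\ell$ in a group $j\ge1$, form an undirected graph $R_\ell$ by including each long pair with probability $q_\ell=B^{\ell+1}d/(nL_j)$.

The arc set $A$ is the union of the following sets.

- For $1\le j\le r$, the set $A_j$ consists of the arcs $(u,v)$ such that $\{u,v\}\in R_\ell$ and $u\to_\ell v$ for some $\ell$ in group $j$.
- $A_0$ consists of the arcs $(u,v)$ such that $u<v$, $\{u,v\}\in R_0$ and $u\to_0v$.
- $A_H$ consists of all the arcs $(u,v)$ with $u<v$ and at least one end in $H$.
- $A_P$ consists of the arcs $(v,v+1)$.

For every group $j\ge0$,
$$
\sum_{\ell\text{ in group }j}q_\ell\le3B^{D_j+2}d/n. \tag{4}
$$
By (3), the probabilities are therefore less than 1. A long pair carries at most one arc, which is determined by the first digit in which its ends differ. All other arcs go forward in $\pi$. Hence there are no cycles of length 2, and the sets above are disjoint, except that $A_P$ may meet $A_0\cup A_H$.

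We use the markers to measure how far a permutation $\tau$ moves a vertex. For $v\in U$, let
$$
z(v)=g\cdot|\{a\in H:\tau(a)<\tau(v)\}|+\frac{\tau(v)}{n+1}.
$$
The values $z(v)$ are nonintegers in $(0,n+1)$, and they are ordered as in $\tau$. Define
$$
S=\{v\in U:|z(v)-v|>\varepsilon n\},\qquad S'=\{v\in U:|z(v)-v|>\varepsilon n/2\},
$$
and let $s=|S|$. These sets depend on $\tau$ but not on the random choices. Every long pair reversed by $\tau$ has an end in $S$.

For $j\ge1$, let $\Gamma_j(\tau)$ be the number of arcs of $A_j$ that go forward in $\tau$, minus the number that go forward in $\pi$. For $j\ge0$, let $e_j(X)$ be the number of arcs of $A_j$ with both ends in $X$.

The idea of the example is that $\Gamma_j(\tau)$ can be substantial only when $\mu_jn<s\le\mu_{j-1}n$. A smaller set $S$ spans too few arcs of $A_j$. For a larger one, $\mathcal F$ has too few members to match the $L_j$ random digits of each of its vertices.

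**Lemma 4.** *With positive probability, Example 3 has all of the following properties.*

*(a) Let $j\ge1$, $v\in U$, and let $J\subseteq V$ be an interval. The number of arcs of $A_j$ from $v$ to $J$, and the number from $J$ to $v$, are each within $\varepsilon d$ of $(d/n)\,|\{u\in J:\{u,v\}\text{ is long}\}|$.*

*(b) In $A_0$, every $v\in U$ has outdegree at most $(p+\varepsilon)d$. Its outdegree is at least $(p-\varepsilon)d$ if $v\le n-h$, and its indegree is at least $(p-\varepsilon)d$ if $v>h$.*

*(c) If $j\ge0$, $X\subseteq U$ and $|X|\le B^3\mu_jn$, then $e_j(X)\le\varepsilon^4d|X|$.*

*(d) If $j\ge1$, $\tau\in\mathcal F$ and $s>\mu_{j-1}n$, then $\Gamma_j(\tau)\le\varepsilon^4ds$.*

*(e) Some permutation directs all but at most $2\varepsilon(r+1)dn$ arcs of $A_0\cup\dots\cup A_r$ forward.*

**Proof.** We use the standard Chernoff bounds for a sum $Z$ of independent indicators with $\mathrm EZ\le M$:
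$$
\Pr(|Z-\mathrm EZ|>\delta M)\le2e^{-\delta^2M/3}\quad(0<\delta\le1),\qquad \Pr(Z\ge a)\le2^{-a}\quad(a\ge6M).
$$

*(a), (b).* Condition on the digits of $v$. The arcs between $v$ and different vertices $u$ are then independent. For a long pair, a specified direction belongs to $A_j$ with probability $\sum_\ell q_\ell B^{-\ell-1}=d/n$, where the sum is over group $j$. For a short pair, the forward direction belongs to $A_0$ with probability $pd/h$.

The missing markers lower the expected degrees in (b) by at most $d|H|/h\le\varepsilon d/2$. Apply the first bound with $M=d$ and $\delta=\varepsilon/2$. There are $O(rn^3)$ events, so by (3), properties (a) and (b) fail with probability $o(1)$.

*(c).* The arcs of $A_j$ lie on edges of the union of the graphs $R_\ell$ of group $j$. The edges of this union are independent. Let $|X|=t\le B^{-D_j-7}n$. By (4), the expected number of these edges inside $X$ is at most $\frac32B^{-5}dt\le\varepsilon^4dt/6$. Thus (c) fails with probability at most
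$$
(r+1)\sum_{t\ge1}n^t\,2^{-\varepsilon^4dt}=o(1).
$$

*(d).* For a level $\ell$ in group $j\ge1$, let $R'_\ell$ consist of the edges of $R_\ell$ whose ends agree in all digits below $\ell$. Given the digits of a vertex, its degree in $R'_\ell$ is a sum of independent indicators with mean at most $nq_\ell B^{-\ell}=Bd/L_j$. Put $\Delta_j=2Bd/L_j$. By (3), with probability $1-o(1)$ the maximum degree of every $R'_\ell$ is at most the corresponding $\Delta_j$. Call this event $\mathcal E$.

Fix $\tau$ and $j$ with $s>\mu_{j-1}n$. Condition on all the graphs $R_\ell$, and reveal the digits one level at a time. For $\ell$ in group $j$, let $Q_\ell$ be the set of edges of $R'_\ell$ that $\tau$ reverses, and put
$$
Y_\ell=\sum_{\{u,v\}\in Q_\ell,\ u<v}\big(\mathbf 1[v\to_\ell u]-\mathbf 1[u\to_\ell v]\big).
$$
If $R'_\ell$ has a vertex of degree greater than $\Delta_j$, put $Y_\ell=0$ instead. On $\mathcal E$ we have $\Gamma_j(\tau)=\sum_\ell Y_\ell$.

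The digits below $\ell$ determine $R'_\ell$ and $Q_\ell$. Given these digits, $Y_\ell$ is a function of the independent variables $x_\ell(v)$, and its mean is zero by symmetry. Suppose that the degree bound holds for $R'_\ell$. Every edge of $Q_\ell$ meets $S$, so $|Q_\ell|\le s\Delta_j$. Changing $x_\ell(v)$ changes $Y_\ell$ by at most $c_v=2\deg_{Q_\ell}(v)$, and
$$
\sum_vc_v^2\le4\Delta_j\cdot2|Q_\ell|\le8s\Delta_j^2 .
$$

The bounded differences inequality [9] states that a function $Y$ of independent variables, with mean zero and with difference bounds $c_v$, satisfies $\mathrm Ee^{\theta Y}\le\exp(\theta^2\sum_vc_v^2/8)$. Hence the conditional expectation of $e^{\theta Y_\ell}$ is at most $\exp(\theta^2s\Delta_j^2)$. This also holds when the degree bound fails, since then $Y_\ell=0$.

Multiply these bounds over the $L_j$ levels of the group, apply Markov's inequality, and optimize over $\theta>0$. This gives
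$$
\Pr\Big(\sum_\ell Y_\ell>\varepsilon^4ds\Big)\le\exp\Big(-\frac{\varepsilon^8d^2s^2}{4s\Delta_j^2L_j}\Big)=\exp\Big(-\frac{sL_j}{16B^{10}}\Big)\le e^{-\lambda Bn/16}.
$$
The last step uses $sL_j>\mu_{j-1}nL_j=\lambda B^{11}n$. There are at most $r2^{\lambda n}$ choices of $(\tau,j)$, and $B\ge100$. So (d) fails with probability $o(1)$.

*(e).* Order $U$ lexicographically by the digits, breaking ties arbitrarily, and put the markers last. An arc that arises from $u\to_\ell v$ goes backward only if $x_\ell(u)=B-1$. The expected number of such arcs is an $\varepsilon$ fraction of the expected size of $A_0\cup\dots\cup A_r$, and hence at most $\varepsilon(r+1)dn$. By Markov's inequality, (e) fails with probability at most $1/2$. □

From now on, fix a graph with properties (a)–(e).

## 5. Local optimality

We first bound the gain from one set $A_j$ in a way that holds for every permutation. The coefficient $1/2$ in this bound is what makes the final ratio tight.

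**Lemma 5.** *For every permutation $\tau$ and every $j\ge1$,*
$$
\Gamma_j(\tau)\le\min\{ds/2,\ e_j(S)\}+9\varepsilon ds .
$$

**Proof.** For an assignment $y$ of distinct real positions to $U$, let $f(y)$ count the arcs $(u,v)\in A_j$ with $y(u)<y(v)$. Then $\Gamma_j(\tau)=f(z)-f(\pi)$. Define $y(v)=z(v)$ for $v\in S$, and $y(v)=v$ for $v\in U\setminus S$.

We first compare $z$ with $y$. They agree on the direction of an arc with both ends in $S$. They also agree on an arc with no end in $S$, because its ends form a long pair. For an arc joining $v\in S$ and $u\notin S$, they can disagree only if $|u-z(v)|\le\varepsilon n$. By Lemma 4(a), each $v$ has at most $2(2\varepsilon d+d/n+\varepsilon d)\le7\varepsilon d$ such arcs. Thus
$$
f(z)-f(y)\le7\varepsilon ds. \tag{5}
$$

Next we compare $y$ with $\pi$. For $v\in S$, consider moving $v$ alone from position $v$ to position $z(v)$. Let $\alpha_v$ be the resulting change in $f$ when the other vertices are placed according to $\pi$. Let $\beta_v$ be the change when they are placed according to $y$. We claim that
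$$
f(y)-f(\pi)=\frac12\sum_{v\in S}(\alpha_v+\beta_v). \tag{6}
$$

It suffices to check this for one arc. An arc with no end in $S$ contributes nothing. An arc with exactly one end $v$ in $S$ contributes the same amount to $\alpha_v$, to $\beta_v$ and to the left side. Now suppose that both ends $u,v$ are in $S$. Moving $u$ first and then $v$ shows that the arc contributes the same amount to the left side as to $\alpha_u+\beta_v$. Moving $v$ first gives $\alpha_v+\beta_u$. The average of these two identities proves (6).

In the move that defines $\alpha_v$, the vertex $v$ passes over an interval of $V$. By Lemma 4(a), $|\alpha_v|\le2\varepsilon d$.

A vertex that moves to the right can gain only its entering arcs, and one that moves to the left can gain only its leaving arcs. So $\beta_v\le(1+\varepsilon)d$, and (6) is at most $(1/2+2\varepsilon)ds$.

Finally, an arc from or to $v$ contributes differently to $\alpha_v$ and $\beta_v$ only if its other end is in $S$. The difference is then at most 1, since the two contributions cannot have opposite signs. Hence $\sum_{v\in S}(\beta_v-\alpha_v)\le2e_j(S)$, and (6) is also at most $2\varepsilon ds+e_j(S)$. Adding (5) completes the proof. □

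**Theorem 6.** *There are absolute constants $n_0$ and $c$ with the following property. Let $n\ge n_0$, $r\ge1$, $B\ge100r$ and $\lambda\ge1$ be integers with $\log^{(r)}n\ge\lambda B^{23}$. For every permutation $\pi$ and every set $\mathcal F$ of at most $2^{\lambda n}$ permutations, there is an unweighted graph on $V$, without cycles of length 2, in which $w(\tau)<w(\pi)$ for all $\tau\in\mathcal F\setminus\{\pi\}$, and*
$$
OPT\ge\Big(1-\frac cB\Big)|A|,\qquad w(\pi)\le\Big(\frac{r+1}{2r+1}+\frac cB\Big)|A| .
$$

**Proof.** We use the graph fixed above. Let $\tau\in\mathcal F\setminus\{\pi\}$. Put $\Gamma=\sum_{j=1}^r\Gamma_j(\tau)$, and let $\Lambda$ be the number of arcs of $A_0\cup A_H\cup A_P$ that $\tau$ reverses. All the arcs of this union go forward in $\pi$, so $w(\tau)-w(\pi)=\Gamma-\Lambda$. We show that $\Gamma<\Lambda$.

For $v\in U$, the numbers of markers that precede $v$ in $\pi$ and in $\tau$ differ by at least $|z(v)-v|/g-1$. If $v\in S'$, this is at least $\varepsilon^2d/4-1\ge\varepsilon^3d$. Each marker that changes sides with respect to $v$ gives a reversed arc of $A_H$. Therefore
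$$
\Lambda\ge\varepsilon^3d|S'|\ge\varepsilon^3ds. \tag{7}
$$

*Case 1: $s=0$.* No long pair is reversed, so $\Gamma=0$. Since $\tau\ne\pi$, an arc of $A_P$ is reversed, and $\Lambda\ge1$.

*Case 2: $s>\mu_0n$.* Lemma 4(d) applies to every $j\ge1$. By (7), $\Gamma\le r\varepsilon^4ds<\varepsilon^3ds\le\Lambda$.

*Case 3: $0<s\le\mu_0n$.* If $s>\mu_{j-1}n$, then $\Gamma_j(\tau)\le\varepsilon^4ds$ by Lemma 4(d). If $s\le\mu_jn$, then $\Gamma_j(\tau)\le10\varepsilon ds$ by Lemmas 4(c) and 5. At most one $j$ satisfies neither condition, and for this $j$ Lemma 5 gives $\Gamma_j(\tau)\le(1/2+9\varepsilon)ds$. Hence
$$
\Gamma\le(\tfrac12+10r\varepsilon)ds<ds. \tag{8}
$$

If $|S'|>B^3s$, then (7) gives $\Lambda>ds>\Gamma$. We may therefore assume that $|S'|\le B^3s\le B^3\mu_0n$. By Lemma 4(c),
$$
e_0(S')\le\varepsilon^4d|S'|\le\varepsilon ds .
$$

Let $v\in S$, and suppose that $z(v)>v+\varepsilon n$. Since $z(v)<n+1$, we have $v\le n-h$. By Lemma 4(b), at least $(p-\varepsilon)d$ arcs $(v,u)$ of $A_0$ leave $v$. Each of them is reversed unless $u\in S'$, because $u\notin S'$ implies
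$$
z(u)\le v+h+\varepsilon n/2\le v+\varepsilon n<z(v).
$$
If $z(v)<v-\varepsilon n$, then $v>h$, and the same argument applies to the arcs of $A_0$ that enter $v$.

Now sum over $v\in S$. An arc with an end outside $S'$ is counted at most once, and an arc inside $S'$ at most twice. Thus
$$
\Lambda\ge(p-\varepsilon)ds-2e_0(S')\ge(p-3\varepsilon)ds\ge(\tfrac12+11r\varepsilon)ds .
$$
By (8), $\Lambda>\Gamma$. This proves the first assertion.

It remains to count arcs. Every $v\in U$ belongs to at least $(1-5\varepsilon)n$ long pairs, and $|U|\ge(1-\varepsilon)n$. By Lemma 4(a), for $j\ge1$,
$$
(1-7\varepsilon)dn\le|A_j|\le(1+\varepsilon)dn .
$$
The number of arcs of $A_j$ that go forward in $\pi$ is at most
$$
\sum_{v=1}^n\Big(\frac{d(n-v)}n+\varepsilon d\Big)\le(\tfrac12+\varepsilon)dn .
$$
By Lemma 4(b), $|A_0|=(p+O(\varepsilon))dn$. Also, $|A_H\cup A_P|\le2\varepsilon dn$. Together with Lemma 4(e), these estimates give
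$$
|A|=\big(r+\tfrac12+O(r\varepsilon)\big)dn,\qquad w(\pi)\le\big(\tfrac{r+1}2+O(r\varepsilon)\big)dn,\qquad |A|-OPT=O(r\varepsilon dn).
$$
Since $|A|\ge0.9\,rdn$, the two remaining assertions follow. □

**Remark 7.** The graph in Theorem 6 is almost acyclic when $B$ is large, but it cannot be made acyclic. Let $V_\pi$ contain the at most $2^n$ permutations obtained by moving a subset of the vertices to the beginning, keeping the order within the subset and within its complement. Suppose that $G$ is acyclic and that an arc of positive weight goes backward in $\pi$. Choose a prefix of a topological order that contains the tail of this arc but not its head. Moving this prefix gains the arc and loses none. So on acyclic graphs, every local optimum of this system is optimal.

## 6. The size of a neighborhood

We now combine Theorems 2 and 6.

**Theorem 8.** *(i) Fix $\rho\in(1/2,1]$, and let $k=\lfloor\rho/(2\rho-1)\rfloor$. The smallest size of a neighborhood system that guarantees $\rho$ on $n$ vertices is $2^{\Theta(n\log^{(k)}n)}$, with implied constants depending on $\rho$.*

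*(ii) Fix $C>1$. The best ratio guaranteed by a neighborhood system of size at most $C^n$ is*
$$
\frac12+\frac{1+o(1)}{4\log^*n}.
$$

*Both statements remain true if the guarantee is required only for unweighted graphs without cycles of length 2.*

**Proof.** *(i)* The definition of $k$ means that
$$
\frac{k+1}{2k+1}<\rho\le\frac k{2k-1}.
$$

For the upper bound on the size, apply Algorithm 1 with $m_j=\lceil\log^{(k-j)}n\rceil$ for $1\le j\le k$. By Theorem 2, it guarantees $\rho$. Class 1 has at most $2(m_1+1)^n$ members. For $j\ge2$ we have $m_j\le2^{m_{j-1}}$, so class $j$ has at most
$$
2\cdot2^n\cdot m_j^{2n/m_{j-1}}\le2\cdot8^n
$$
members. The logarithm of the size is therefore at most $(1+o(1))\,n\log^{(k)}n$.

For the lower bound, apply Theorem 6 with $r=k$ and $\mathcal F=V_\pi$. Choose $B$ to be a constant so large that the resulting bound on $w(\pi)/OPT$ is less than $\rho$. Let $\lambda=\lfloor B^{-23}\log^{(k)}n\rfloor$. For large $n$, no system of size at most $2^{\lambda n}$ guarantees $\rho$.

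*(ii)* Write $t=\log^*n$. To bound the ratio from above, let
$$
\lambda=\lceil\log C\rceil,\qquad B=100t^2,\qquad r=t-1-\log^*(\lambda B^{23}).
$$
Then $r=(1-o(1))t$. We also have $\log^*(\log^{(r)}n)=t-r>\log^*(\lambda B^{23})$, so (2) holds. By Theorem 6, the guaranteed ratio is at most
$$
\frac12+\frac1{4r+2}+O(t^{-2})=\frac12+\frac{1+o(1)}{4t}.
$$

To attain this ratio, use the second part of Theorem 2. Choose a small constant $\delta\in(0,1)$, and then a large constant $m_1$ with $2^{\delta m_1/2}\ge4/\delta$. Define $m_{j+1}=\min\{n,\lfloor2^{\delta m_j}\rfloor\}$, and stop when $m_k=n$.

Put $a_j=\delta m_j/2$. As long as $m_{j+1}<n$, we have $a_{j+1}\ge(\delta/4)2^{2a_j}\ge2^{a_j}$. Hence the sequence increases, and $k\le t+1$. The guaranteed ratio is thus at least $1/2+1/(4t+O(1))$.

Every move displaces a chosen set of at most $4n/m_1$ vertices. This set can be divided into the required parts in at most $2^{4n/m_1}$ ways in class 1. In class $j\ge2$, the number of ways is at most $m_j^{2n/m_{j-1}}\le2^{2\delta n}$. The size is therefore at most
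$$
2k\cdot2^{4n/m_1+2\delta n}\sum_{i\le4n/m_1}\binom ni .
$$
If $\delta$ is small enough and $m_1$ is large enough, this is less than $C^n$ for all large $n$.

The last statement follows because Theorem 2 holds for all weights, while the graphs of Theorem 6 are unweighted and have no cycles of length 2. □

**Remark 9.** Part (ii) limits the following systems to the ratio $1/2+O(1/\log^*n)$, since each has size $2^{O(n)}$.

- The neighborhoods of [7], even when $O(n/\log n)$ relocations or swaps are allowed in one step.
- Any system in which the rearrangements $\tau\pi^{-1}$ all avoid a fixed pattern, by the theorem of Marcus and Tardos [8]. The nested block exchanges of [11] are an example.

**Remark 10.** Consider the minimum feedback arc set problem, whose objective is $W-w(\pi)$. For $r=1$, the permutation $\pi$ in Theorem 6 loses at least $(1/3-c/B)|A|$ arcs, while an optimal one loses at most $c|A|/B$. Hence a neighborhood system that guarantees any fixed approximation ratio for this problem must have size $(n!)^{\Omega(1)}$.

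## References

[1] R.K. Ahuja, Ö. Ergun, J.B. Orlin and A.P. Punnen, A survey of very large-scale neighborhood search techniques, *Discrete Appl. Math.* **123** (2002) 75–102.

[2] B. Berger and P.W. Shor, Approximation algorithms for the maximum acyclic subgraph problem, in: *Proc. 1st Ann. ACM–SIAM Symp. on Discrete Algorithms* (1990) 236–243.

[3] H.L. Bodlaender, F.V. Fomin, A.M.C.A. Koster, D. Kratsch and D.M. Thilikos, A note on exact algorithms for vertex ordering problems on graphs, *Theory Comput. Syst.* **50** (2012) 420–432.

[4] A. Bompadre and J.B. Orlin, Using grammars to generate very large scale neighborhoods for the traveling salesman problem and other sequencing problems, in: *Proc. 11th Conf. on Integer Programming and Combinatorial Optimization* (2005) 437–451.

[5] M. Charikar, K. Makarychev and Y. Makarychev, On the advantage over random for maximum acyclic subgraph, in: *Proc. 48th IEEE Symp. on Foundations of Computer Science* (2007) 625–633.

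[6] V. Guruswami, R. Manokaran and P. Raghavendra, Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph, in: *Proc. 49th IEEE Symp. on Foundations of Computer Science* (2008) 573–582.

[7] R. Hassin and S. Rubinstein, Approximations for the maximum acyclic subgraph problem, *Inform. Process. Lett.* **51** (1994) 133–140.

[8] A. Marcus and G. Tardos, Excluded permutation matrices and the Stanley–Wilf conjecture, *J. Combin. Theory Ser. A* **107** (2004) 153–160.

[9] C. McDiarmid, On the method of bounded differences, in: *Surveys in Combinatorics* (Cambridge University Press, 1989) 148–188.

[10] S. Savage, P. Weiner and A. Bagchi, Neighborhood search algorithms for guaranteeing optimal traveling salesman tours must be inefficient, *J. Comput. System Sci.* **12** (1976) 25–35.

[11] R. Tromble and J. Eisner, Learning linear ordering problems for better translation, in: *Proc. Conf. on Empirical Methods in Natural Language Processing* (2009) 1007–1016.

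[12] H.P. Young, On permutations and permutation polytopes, *Math. Programming Stud.* **8** (1978) 128–140.
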